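# SHARP THRESHOLDS FOR C-STATIONARITY OF AUGMENTED LAGRANGIAN METHODS APPLIED TO PROBLEMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov, Solodov and Uskov proved that feasible accumulation points of the safeguarded augmented Lagrangian method, applied to a mathematical program with complementarity constraints (MPCC) in inner product form, are C-stationary under MPCC-LICQ. Their method has one penalty parameter, penalizes all constraints, and solves subproblems exactly. We determine how far the theorem extends without these simplifications, and find two sharp thresholds. First, if the sign constraints have penalty parameter $c$ and the inner product has parameter $\hat c$, the theorem survives when $\hat c=o(c^3)$, and this condition cannot be weakened. For $\hat c\ge\kappa c^3$, with any $\kappa>0$ and any safeguarding box, we construct a problem on which exact local minimizers of the subproblems converge to a point that is not C-stationary. If the parameters start large and grow by bounded factors, and subproblems are solved by warm-started gradient flow, this point attracts an open set of starting points, also after the objective is perturbed. Second, if the sign constraints are kept as bounds and subproblems are solved to projected gradient tolerance $\varepsilon$, the theorem survives when $\varepsilon=o(c^{-1/2})$, and this is sharp as well. Beyond this threshold, the method with standard updates and gradient flow can converge from an open set of starting points to points that are not even weakly stationary. Both examples have strongly convex quadratic objectives.

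**Key words.** Augmented Lagrangian, complementarity constraints, separate penalty parameters, inexact subproblems, C-stationarity.

**AMS subject classifications.** 90C30, 90C33, 65K05.

## 1. Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& G(x)\ge0,\ H(x)\ge0,\ \langle G(x),H(x)\rangle\le0,\end{array}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to\mathbb R^s$ are continuously differentiable. We call the first $2s$ constraints the *sign constraints*, and the last one the *product constraint*.

Izmailov, Solodov and Uskov [10, Theorem 3.2] analyzed the safeguarded augmented Lagrangian method on (1.1). They showed that a feasible accumulation point satisfying the MPCC-linear independence constraint qualification (MPCC-LICQ) is C-stationary, and is strongly stationary if the multipliers of the product constraint stay bounded. Their algorithm omits several familiar features. Among them are separate penalty parameters for different constraints [13, 1], approximate solution of subproblems, and direct treatment of bounds [2, 6]. In [10, Section 2] these features are set aside as having no particular bearing on degeneracy. The purpose of this paper is to show that they do affect the theorem, and to find where it stops being true.

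Later work has improved [10] in other directions. Andreani, Secchin and Silva [5] weakened the constraint qualification in the case of bounded multipliers, and proved M-stationarity under MPCC-LICQ for a second-order method. Sequential optimality conditions were used in [3] to weaken MPCC-LICQ under a Łojasiewicz-type assumption. The methods in [8, 11, 7] obtain M-stationarity or more by keeping the complementarity constraints themselves in the subproblems. The earlier method in [9] keeps the sign constraints there and assumes second-order conditions for the subproblems.

The negative results closest to ours are the following. Examples 3.1 and 3.2 in [10] have limits that are C-stationary but not M-stationary. They already display the cube-root growth of the product multiplier that underlies our first threshold. In the first of them the iterates are saddle points, and it is stressed in [10] that such behavior disappears when the starting point is perturbed. Kanzow and Schwartz [12] showed that several relaxation methods guarantee only weak stationarity when their subproblems are solved inexactly. Andreani, Martínez and Svaiter [4] observed that approximate KKT conditions can hold at nonstationary points when the products of multipliers and constraint values are not controlled, which is the mechanism behind our second threshold. As far as we know, neither threshold has appeared before.

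In Section 2, we allow arbitrary separate penalty parameters and vanishing errors in the subproblems. Under MPCC-LICQ and a mild condition on inactive constraints, we show that the sign conditions of C-stationarity are replaced by a single aggregated inequality. This inequality describes exactly the possible limits that have a biactive pair. C-stationarity is recovered if the parameter of the product constraint is of smaller order than the cube of the smallest other parameter. The argument also gives a short proof of [10, Theorem 3.2].

Section 3 contains the main construction, which shows that the cubic condition is sharp. The iterates can be exact local minimizers, so second-order conditions as in [5] do not prevent the failure. With gradient flow as the inner solver, the failure persists under perturbations of the starting point and the objective, and for all multiplier estimates in the safeguarding box. The objective is scaled according to the size of that box. We also examine the rule that increases a parameter only when its own constraint fails the progress test. Under MPCC-LICQ this rule preserves C-stationarity for convergent sequences, but not for accumulation points.

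In Section 4, we return to one penalty parameter, keep the bounds in the subproblems, and use the projected gradient stopping test. Each of these two modifications, bounds and inexactness, is harmless alone. Together they require the tolerance to be $o(c^{-1/2})$. Our examples concern mathematical algorithms with the stated inner solvers; we make no claim about the behavior of any particular code.

We finish with notation. The norm $\|\cdot\|$ is Euclidean, and $\min$ and $\max$ act componentwise. For a feasible point $\bar x$, we exchange $G_i$ and $H_i$ where necessary so that $G(\bar x)=0$, and set

$$I_0=\{i\mid H_i(\bar x)=0\},\qquad I_+=\{i\mid H_i(\bar x)>0\}.$$

Pairs in $I_0$ are called biactive. MPCC-LICQ means that $G_i'(\bar x)$, $i=1,\dots,s$, and $H_i'(\bar x)$, $i\in I_0$, are linearly independent. The point $\bar x$ is *weakly stationary* if

$$f'(\bar x)=(G'(\bar x))^{\rm T}\bar\lambda_G+(H'(\bar x))^{\rm T}\bar\lambda_H,\qquad(\bar\lambda_H)_{I_+}=0\tag{1.2}$$

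for some $\bar\lambda=(\bar\lambda_G,\bar\lambda_H)$, which is unique under MPCC-LICQ. It is *C-stationary* if also $(\bar\lambda_G)_i(\bar\lambda_H)_i\ge0$ for all $i\in I_0$, and *strongly stationary* if both factors are nonnegative for all $i\in I_0$. The letter $C$ in estimates denotes positive constants that may change from line to line.

## 2. Global convergence with separate penalty parameters

Write the constraints of (1.1) as $g(x)\le0$, where $g=(-G,-H,\langle G,H\rangle)$. For a positive vector $p=(p_G,p_H,p_0)$ and for $\mu=(\mu_G,\mu_H,\mu_0)$, both in $\mathbb R^{2s+1}$, define

$$L_p(x,\mu)=f(x)+\sum_j\frac1{2p_j}\big(\max\{0,\mu_j+p_jg_j(x)\}\big)^2 .$$

**ALGORITHM 2.1.** Fix $\bar\mu_{\max}\ge0$, $\theta\in(0,1)$, $\rho>1$, $p^0>0$, and nonnegative tolerances $\varepsilon_k\to0$. For $k=0,1,\dots$:

1. Choose $\bar\mu^k\in[0,\bar\mu_{\max}]^{2s+1}$ and find $x^{k+1}$ such that
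$$\Big\|\frac{\partial L_{p^k}}{\partial x}(x^{k+1},\bar\mu^k)\Big\|_\infty\le\varepsilon_k.\tag{2.1}$$

2. Set $\mu_j^{k+1}=\max\{0,\bar\mu_j^k+p_j^kg_j(x^{k+1})\}$ for all $j$, and $\tau^{k+1}=\min\{\mu^{k+1},-g(x^{k+1})\}$.

3. For each $j$, choose $p_j^{k+1}\ge p_j^k$ if $k=0$ or
$$|\tau_j^{k+1}|\le\theta\|\tau^k\|_\infty,\tag{2.2}$$
and choose $p_j^{k+1}\ge\rho p_j^k$ otherwise.

If $\varepsilon_k=0$ and all components of $p^k$ are equal, this is [10, Algorithm 2.1]. By the *minimal rule* we mean that $p_j$ is multiplied by $\rho$ when (2.2) fails and is unchanged otherwise. Rules of this kind go back to Powell [13]; see also [1].

Let $\{x^k\mid k\in K\}$ converge to a feasible point $\bar x$. We shall use the condition

$$\{(\mu_H^k)_{I_+}\mid k\in K\}\to0.\tag{2.3}$$

It holds automatically in each of the following cases.

- The parameters of the constraints inactive at $\bar x$ tend to infinity. Their multipliers then vanish for large $k\in K$.
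- All parameters are bounded. Then (2.2) eventually holds for all $j$, so $\tau^k\to0$.
- The whole sequence converges. Since $|\tau_j^k|\le|g_j(x^k)|$, the sequence $\{\tau^k\}$ is bounded, and $\tau_j^k\to0$ for active constraints. For an inactive constraint, either $\tau_j^k=0$ eventually or (2.2) holds eventually. Hence $\limsup\|\tau^k\|_\infty\le\theta\limsup\|\tau^k\|_\infty$, and $\tau^k\to0$.

With a common penalty parameter, one of the first two cases always occurs.

**THEOREM 2.1.** *Let $\{x^k\}$ be generated by Algorithm 2.1, let $\{x^k\mid k\in K\}$ converge to a feasible point $\bar x$ satisfying MPCC-LICQ, and assume (2.3).*

(a) *The point $\bar x$ is weakly stationary, and there are $\nu_G,\nu_H\in[0,\bar\mu_{\max}]^{I_0}$ such that*
$$\sum_{i\in I_0}\big((\bar\lambda_G)_i-(\nu_G)_i\big)\big((\bar\lambda_H)_i-(\nu_H)_i\big)\ge0.\tag{2.4}$$
*If $\{\mu_0^k\mid k\in K\}$ has a bounded subsequence, then $\bar x$ is strongly stationary.*

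(b) *Let $\alpha_k$ be the smallest of $p_0^{k-1}$ and $(p_G^{k-1})_i$, $i\in I_+$. Let $\beta_k$ be the smallest of $(p_G^{k-1})_i$ and $(p_H^{k-1})_i$, $i\in I_0$, with $\beta_k=+\infty$ if $I_0=\emptyset$. If*
$$\liminf_{k\in K}\ \alpha_k/\beta_k^3=0,$$
*then $\bar x$ is C-stationary.*

*Proof.* We take $k\in K$ large and omit iteration indices. Thus $\mu=\mu^k$, $\bar\mu=\bar\mu^{k-1}$, $p=p^{k-1}$, and functions are evaluated at $x^k$. As in [10], set

$$\lambda_G=\mu_G-\mu_0H,\qquad\lambda_H=\mu_H-\mu_0G.\tag{2.5}$$

Let $q=\langle G,H\rangle$ and $N=1+\|(\lambda_H)_{I_+}\|$. By (2.1),

$$f'-(G')^{\rm T}\lambda_G-(H')^{\rm T}\lambda_H\to0 .$$

MPCC-LICQ therefore gives $\|\lambda\|\le CN$. It also shows that if $N\to1$, then $\lambda$ converges to a vector $\bar\lambda$ satisfying (1.2).

Suppose that $\mu_0$ is bounded along a subsequence. There $N\to1$ by (2.3), and (2.5) shows that the biactive components of $\bar\lambda$ are nonnegative. Thus $\bar x$ is strongly stationary, and (2.4) holds with $\nu_G=\nu_H=0$.

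From now on, let $\mu_0\to+\infty$. Then $\mu_0=\bar\mu_0+p_0q$ and $q>0$. Also $N=o(\mu_0)$, by (2.3) and (2.5). For $i\in I_+$ it follows that $(\mu_G)_i/\mu_0\to H_i(\bar x)>0$. Hence

$$G_i<0,\qquad\mu_0\le C(p_G)_i|G_i|\qquad(i\in I_+).\tag{2.6}$$

For $i\in I_0$, put $(\nu_G)_i=\min\{(\mu_G)_i,\bar\mu_{\max}\}$ and $(e_G)_i=(\mu_G)_i-(\nu_G)_i\ge0$. Define $\nu_H$ and $e_H$ in the same way. Note that $(e_G)_i>0$ only if $G_i<0$, and similarly for $H$. Therefore

$$\begin{aligned}\big((\lambda_G)_i-(\nu_G)_i\big)\big((\lambda_H)_i-(\nu_H)_i\big)&=\big(\mu_0H_i-(e_G)_i\big)\big(\mu_0G_i-(e_H)_i\big)\\&\ge\mu_0^2G_iH_i+\mu_0\big((e_G)_i|G_i|+(e_H)_i|H_i|\big).\end{aligned}$$

Summing over $I_0$ and using (2.6), we obtain

$$\begin{aligned}\mu_0^2q+\mu_0^2\sum_{i\in I_+}|G_i|H_i&+\mu_0\sum_{i\in I_0}\big((e_G)_i|G_i|+(e_H)_i|H_i|\big)\\&\le\big\langle(\lambda_G)_{I_0}-\nu_G,(\lambda_H)_{I_0}-\nu_H\big\rangle\le CN^2.\end{aligned}\tag{2.7}$$

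Every term on the left is nonnegative. In particular, $\mu_0\|G_{I_+}\|\le CN^2/\mu_0=o(N)$. By (2.3) and (2.5), $N=1+o(1)+o(N)$, so $N\to1$. This proves weak stationarity. Passing to the limit in (2.7) along a subsequence on which $(\nu_G,\nu_H)$ converges proves (2.4).

Next, (2.7) gives $q\le C/\mu_0^2$ and $|G_i|\le C/\mu_0^2$ for $i\in I_+$. Together with $\mu_0=\bar\mu_0+p_0q$ and (2.6), this yields

$$\mu_0^3\le C\alpha_k.\tag{2.8}$$

Under the assumption in (b), we may thus pass to a subsequence on which $\beta_k/\mu_0\to+\infty$. Fix $i\in I_0$. We may also assume that each of $(\mu_G)_i$ and $(\mu_H)_i$ is either always zero or always positive.

We claim that $\mu_0G_i\to0$ if $(\mu_G)_i$ is positive. At iterations with $G_i\ge0$, we have $\beta_kG_i\le\bar\mu_{\max}$. At iterations with $G_i<0$, we have $(e_G)_i\ge\beta_k|G_i|-\bar\mu_{\max}$, so (2.7) gives

$$\frac{\beta_k}{\mu_0}(\mu_0|G_i|)^2-\bar\mu_{\max}\,\mu_0|G_i|\le C.$$

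These estimates prove the claim, and the same argument applies to $H_i$.

Now use (2.5). If both $(\mu_G)_i$ and $(\mu_H)_i$ are positive, then $(\bar\lambda_G)_i,(\bar\lambda_H)_i\ge0$. If only $(\mu_G)_i$ is positive, then $(\bar\lambda_H)_i=0$, and the opposite case is symmetric. If both vanish, then $G_i,H_i\ge0$, and $(\bar\lambda_G)_i,(\bar\lambda_H)_i\le0$. In every case $(\bar\lambda_G)_i(\bar\lambda_H)_i\ge0$. ∎

Without restrictions on the parameters, nothing can be added to (2.4).

**PROPOSITION 2.2.** *Let $\bar x$ be weakly stationary and satisfy MPCC-LICQ. Suppose that $I_0\ne\emptyset$ and that (2.4) holds for some $\nu_G,\nu_H\in[0,\bar\mu_{\max}]^{I_0}$. Then, for suitable $\bar\mu^k$, $p^k$ and $\varepsilon_k\to0$, Algorithm 2.1 can generate a sequence converging to $\bar x$.*

*Proof.* By (2.4), there are $\xi^k\to\nu_H-(\bar\lambda_H)_{I_0}$ and $\zeta^k\to\nu_G-(\bar\lambda_G)_{I_0}$ with $r_k=\langle\xi^k,\zeta^k\rangle>0$. By MPCC-LICQ and the inverse function theorem, for large $k$ there are points $x^k\to\bar x$ with

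$$G_{I_0}(x^k)=\xi^k/k,\qquad H_{I_0}(x^k)=\zeta^k/k,\qquad G_i(x^k)=-r_k/k^3\quad(i\in I_+).$$

Then $q_k=\langle G(x^k),H(x^k)\rangle=(1+o(1))r_k/k^2>0$.

Use the estimates $\nu_G,\nu_H$ and the parameter $\sqrt k$ for the biactive sign constraints. For the other constraints, use zero estimates and the parameters

$$p_0=\frac k{q_k},\qquad(p_G)_i=\frac{(\bar\lambda_G)_i+kH_i(x^k)}{|G_i(x^k)|},\qquad(p_H)_i=k\qquad(i\in I_+).$$

At $x^k$ we obtain $\mu_0=k$, $(\mu_G)_{I_0}\to\nu_G$ and $(\mu_H)_{I_0}\to\nu_H$. Substitution in (2.5) gives $\lambda\to\bar\lambda$, so the gradient of the augmented Lagrangian tends to zero. All parameters tend to infinity. A subsequence along which each of them grows by a factor of at least $\rho$ is the required run. ∎

If $\bar\mu_{\max}\ge\|\bar\lambda\|_\infty$, then (2.4) holds with all components of $\nu_G,\nu_H$ equal to $\bar\mu_{\max}$. For a large safeguarding box, therefore, only weak stationarity remains. The minimal rule does better, provided the iterates converge.

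**PROPOSITION 2.3.** *If Algorithm 2.1 with the minimal rule generates a sequence converging to a feasible point $\bar x$ that satisfies MPCC-LICQ, then $\bar x$ is C-stationary.*

*Proof.* Theorem 2.1(a) applies. Suppose that, say, $(\bar\lambda_G)_i<0<(\bar\lambda_H)_i$ for some $i\in I_0$. Then $\mu_0^k\to+\infty$, and hence $p_0^k\to+\infty$.

For large $k$, (2.5) gives $\mu_0^kH_i(x^k)\ge|(\bar\lambda_G)_i|/2$. It also gives either $(\mu_H^k)_i\ge(\bar\lambda_H)_i/2$ or $\mu_0^kG_i(x^k)\le-(\bar\lambda_H)_i/4$. In both cases $\|\tau^k\|_\infty\ge1/(C\mu_0^k)$. By (2.8),

$$\|\tau^k\|_\infty\ge C^{-1}(p_0^k)^{-1/3},\qquad|\tau_0^{k+1}|\le\mu_0^{k+1}/p_0^k\le C(p_0^k)^{-2/3}.$$

Thus the product constraint passes (2.2) for all large $k$. This contradicts $p_0^k\to+\infty$. ∎

## 3. Stable convergence to a point that is not C-stationary

In this section

$$n=4,\quad s=2,\quad x=(u,v)\in\mathbb R^2\times\mathbb R^2,\quad G(x)=u,\quad H(x)=v,\tag{3.1}$$

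so MPCC-LICQ holds at every feasible point.

The idea is as follows. The objective pushes $u_2$ and $v_2$ strongly below zero, making $u_2v_2$ positive. If the product constraint is penalized heavily, the first pair must compensate with $u_1v_1<0$. It can do so with $u_1<0<v_1$, even when the objective favors the opposite signs. Changing these signs requires passing through $u_1v_1=0$, where the compensation is lost. This creates a barrier.

We first study the rescaled subproblem. For $\eta\in(0,1/4)$ let

$$Y=[0,\eta^{-3}]^4,\qquad Z=[0,1]\times[0,\eta^{-3}]\times[1/2,3/2]^2 .$$

On $Y$ define $Q(y)=y_3y_4-y_1y_2$, $M(y)=\max\{0,\omega+\sigma Q(y)\}$, and

$$\Psi(y)=\eta^3(y_1+y_2)+\frac12\big(y_1^2+(y_3-1)^2+(y_4-1)^2\big)+\frac{M(y)^2}{2\sigma}+e(y).\tag{3.2}$$

Here $e$ is continuously differentiable, and

$$\sigma\ge8,\qquad0\le\omega\le\eta^2,\qquad e(0)=0,\qquad\|e'(y)\|_\infty\le\eta^3/4\quad\forall\,y\in Y.\tag{3.3}$$

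Call $y$ *nearly stationary* if $\|\Psi'(y)\|_\infty\le\eta^3/4$. For $R\ge2$, let $S_R$ be the set given by

$$\frac\eta2<y_1<R\eta,\qquad\frac1{2\eta}<y_2<\frac R\eta,\qquad\frac12<y_3,y_4<R,\qquad M(y)<R\eta^2.$$

**LEMMA 3.1.** *For every $R\ge3$ and all sufficiently small $\eta>0$, the following hold for all $\sigma,\omega,e$ satisfying (3.3).*

(a) *The set $S_R$ is open and nonempty, and $\Psi$ has a local minimizer in the interior of $Z$.*

(b) *Every nearly stationary point in $Z$ belongs to $S_2$.*

(c) *Every solution of $\dot y=-\Psi'(y)$ starting in $S_R$ stays in a compact subset of the interior of $Y$. Every nearly stationary point in the closure of its trajectory belongs to $S_2$.*

*Proof.* All constants in this proof, including those in $O(\cdot)$, depend only on $R$.

(a) On $Z$ we have $|e(y)|\le\eta^3(y_1+y_2+3)/4$, and so

$$\Psi(y)\ge\frac34\eta^3y_2+\frac12\big(y_1^2+(y_3-1)^2+(y_4-1)^2\big)+4(\max\{0,Q(y)\})^2-\eta^3.$$

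If $y\in Z$ and $y_1y_2=0$, then $Q(y)\ge1/4$. On each other face of $Z$, one of the first two terms is at least $1/8$. Hence

$$\Psi>1/10\quad\text{on the boundary of }Z.\tag{3.4}$$

At $(2\eta,1/\eta,1,1)\in Z\cap S_R$ we have $Q=-1$, $M=0$ and $\Psi=O(\eta^2)$. The minimum of $\Psi$ over $Z$ is therefore attained in the interior. Openness of $S_R$ is clear.

(b) At a nearly stationary point,

$$My_2=a_1+y_1,\qquad My_1=a_2,\qquad y_3+My_4=a_3,\qquad y_4+My_3=a_4,$$

where $a_1,a_2\in[\eta^3/2,3\eta^3/2]$ and $|a_3-1|,|a_4-1|\le\eta^3/2$. The second and third equations give $0<M\le3/2$. Thus $Q=(M-\omega)/\sigma\le3/16$, and $y_1y_2=y_3y_4-Q\ge1/16$. The first two equations give

$$M^3y_1y_2=a_2(a_2+Ma_1),\tag{3.5}$$

so $M=O(\eta^2)$. It follows that $Q=O(\eta^2)$, and that $y_3$, $y_4$ and $y_1y_2$ are all $1+O(\eta^2)$. Returning to (3.5), we obtain

$$M=a_2^{2/3}(1+O(\eta^2)),\qquad y_1=a_2^{1/3}(1+O(\eta^2)),\qquad y_2=a_2^{-1/3}(1+O(\eta^2)).$$

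For small $\eta$ these estimates imply $y\in S_2$.

(c) The differential equation has the form

$$\begin{aligned}\dot y_1&=-y_1+My_2+O(\eta^3),&\dot y_2&=My_1+O(\eta^3),\\\dot y_3&=1-y_3-My_4+O(\eta^3),\quad&\dot y_4&=1-y_4-My_3+O(\eta^3).\end{aligned}\tag{3.6}$$

Put $T=\log(10R)$. Consider times $t\le T$ up to the first exit from the open box

$$W=\big\{0<y_1<1,\ \ 1/(4\eta)<y_2<2R/\eta,\ \ 1/4<y_3,y_4<2R\big\}\subset Y.$$

At these times (3.6) gives

$$\dot Q\le C(1+y_1/\eta)-M\|y\|^2\le C(1+y_1/\eta)-\frac M{16\eta^2}.$$

Since $\dot M=\sigma\dot Q$ wherever $M>0$, the function $M$ decreases whenever it exceeds $16C(\eta^2+\eta y_1)$. Let $A(t)=\max_{0\le t'\le t}y_1(t')$. As $M<R\eta^2$ initially, it follows that

$$M(y(t))\le C(\eta^2+\eta A(t)),$$

with a constant independent of $\sigma$. The first equation in (3.6) now gives $\dot y_1\le C(\eta+A(t))$. By Gronwall's inequality, $A(t)=O(\eta)$, and consequently $M=O(\eta^2)$. Integrating (3.6), we find

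$$y_1(t)\ge\frac\eta2\exp(-T)-C\eta^3,\qquad y_2(t)=y_2(0)+O(\eta^3),$$

$$y_i(t)=1+(y_i(0)-1)\exp(-t)+O(\eta^2),\qquad i=3,4.$$

For small $\eta$, these estimates exclude an exit from $W$ during $[0,T]$. They also give $y(T)\in Z$ and $\Psi(y(T))\le1/100+O(\eta^2)\le1/20$.

Since $\Psi$ does not increase along the trajectory, (3.4) keeps $y(t)$, $t\ge T$, in the compact set $\{y\in Z\mid\Psi(y)\le1/20\}$. This set lies in the interior of $Z$, and (b) applies to it. If $y(t)$ is nearly stationary for some $t\le T$, then $M=O(\eta^2)$ forces $y_3,y_4=1+O(\eta^2)$. Hence $y(t)\in Z$, and (b) applies again. ∎

Let $p(c,\hat c)$ be the vector that assigns $c$ to all sign constraints and $\hat c$ to the product constraint. We say that Algorithm 2.1 *uses gradient flow* if, for every $k$, the point $x^{k+1}$ satisfying (2.1) lies in the closure of a trajectory of

$$\dot x=-\frac{\partial L_{p^k}}{\partial x}(x,\bar\mu^k),\qquad x(0)=x^k.$$

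This covers both stopping at a finite time and running the flow to a stationary point.

**THEOREM 3.2.** *Let $\bar\mu_{\max}\ge0$, $\kappa>0$ and $\Gamma\ge1$ be given. There exist $d>b>0$ with the following property. Set*

$$f_0(x)=b(v_1-u_1)+d(u_2+v_2)+\tfrac12\|x\|^2,$$

*and let $f$ be any continuously differentiable function with $\|f'(0)-f_0'(0)\|_\infty<b/8$. Then $0$ is not C-stationary for (1.1), (3.1), and there are $\bar c,C>0$ such that:*

(a) *For all $c\ge\bar c$, $\hat c\ge\kappa c^3$ and $\bar\mu\in[0,\bar\mu_{\max}]^5$, the function $L_{p(c,\hat c)}(\cdot,\bar\mu)$ has a local minimizer of norm at most $C/c$.*

(b) *For all $c_0\ge\bar c$, $\hat c_0\ge\kappa c_0^3$ and $\bar\mu^0\in[0,\bar\mu_{\max}]^5$, there is a nonempty open set of starting points $x^0$ from which every run of Algorithm 2.1 converges to $0$, provided it uses gradient flow and parameters $p^k=p(c_k,\hat c_k)$ with*

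$$\hat c_k\ge\kappa c_k^3,\qquad c_{k+1}\le\Gamma c_k,\qquad\hat c_{k+1}\le\Gamma\hat c_k\qquad\forall\,k.$$

For example, $c_k=\rho^kc_0$ and $\hat c_k=\kappa c_k^3$ are admissible in (b) for any $\rho>1$, with $\Gamma=\rho^3$. The estimates $\bar\mu^k$ are arbitrary, so the usual projection of $\mu^k$ onto the box is included.

*Proof.* Take $\eta$ from Lemma 3.1 with $R=3\Gamma$. Choose $d$ so large that $\kappa d^2\ge8$ and $b=\eta^3d\ge8\bar\mu_{\max}$. By increasing $d$ we may also arrange that $\varepsilon_k\le b/4$ for the fixed tolerances of Algorithm 2.1; this is needed only in (b).

The multipliers of the first pair at the origin are $\partial f/\partial u_1(0)<0$ and $\partial f/\partial v_1(0)>0$. Thus the origin is not C-stationary.

For given $c$, $\hat c$ and $\bar\mu$, introduce

$$y=\frac cd(-u_1,v_1,-u_2,-v_2),\qquad\sigma=\frac{\hat cd^2}{c^3},\qquad\omega=\frac{\bar\mu_0}c.\tag{3.7}$$

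Then $\langle u,v\rangle=d^2Q(y)/c^2$ and

$$M(y)=\frac1c\max\{0,\bar\mu_0+\hat c\langle u,v\rangle\}.\tag{3.8}$$

On $Y$, the function $(c/d^2)L_{p(c,\hat c)}(x,\bar\mu)$ equals (3.2) up to an additive constant. Here $e$ is the function

$$\begin{aligned}&\frac c{d^2}\big(f(x)-\langle f_0'(0),x\rangle\big)+\frac{(\bar\mu_G)_1y_1+(\bar\mu_G)_2y_3+(\bar\mu_H)_2y_4}d\\&\qquad+\frac12\Big(\max\Big\{0,\frac{(\bar\mu_H)_1}d-y_2\Big\}\Big)^2\end{aligned}$$

minus its value at zero. Therefore

$$\|e'(y)\|_\infty\le\big(\|f'(x)-f_0'(0)\|_\infty+\bar\mu_{\max}\big)/d.$$

The points $x$ corresponding to $Y$ tend uniformly to zero as $c\to+\infty$. Hence (3.3) holds for all $c\ge\bar c$ if $\bar c$ is large enough. We also require $\bar c\ge8d$. Assertion (a) follows from Lemma 3.1(a).

For (b), note that (3.7) maps gradient trajectories to gradient trajectories, with time rescaled. It also turns (2.1) into $\|\Psi'(y)\|_\infty\le\varepsilon_k/d\le\eta^3/4$. Take as starting points the preimage of $S_R$ for the first subproblem.

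Suppose that $x^k$ corresponds to a point of $S_R$ for subproblem $k$. By Lemma 3.1(c), the trajectory from $x^k$ is bounded. Its closure contains a stationary point, since $\|\Psi'\|^2$ is integrable along it, so step 1 can be carried out. By the same lemma, any admissible $x^{k+1}$ corresponds to some $y\in S_2$.

In the coordinates of the next subproblem, this point is $(c_{k+1}/c_k)y$, with a factor in $[1,\Gamma]$. By (3.8), the new value of $M$ there is at most

$$\eta^2+\Gamma M(y)<(1+2\Gamma)\eta^2\le R\eta^2.$$

Thus $x^{k+1}$ corresponds to a point of $S_R$ for subproblem $k+1$. By induction, $\|x^{k+1}\|\le C/c_k$ for all $k$.

It remains to show that $c_k\to+\infty$. At $x^{k+1}$, the constraint $u_2\ge0$ is violated by more than $d/(2c_k)$, whereas $|\tau_0^{k+1}|\le4d^2/c_k^2\le d/(2c_k)$. So $\|\tau^{k+1}\|_\infty$ is attained at a sign constraint. If $\{c_k\}$ were bounded, all sign constraints would eventually pass (2.2), giving $\tau^k\to0$. This contradicts $\|\tau^{k+1}\|_\infty>d/(2c_k)$. ∎

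As the proof shows, in (b) the scale $d$ also depends on $\sup_k\varepsilon_k$, which is part of the data of Algorithm 2.1. We can now state the first threshold.

**COROLLARY 3.3.** *Let $p^k=p(c_k,\hat c_k)$, where the positive sequences $\{c_k\}$ and $\{\hat c_k\}$ are prescribed and each grows by a factor of at least $\rho$ per iteration. The following are equivalent:*

(a) $\hat c_k/c_k^3\to0$.

(b) *For every problem (1.1) and every run of Algorithm 2.1, all feasible accumulation points satisfying MPCC-LICQ are C-stationary.*

(c) *Assertion (b) holds for the constraints (3.1), strongly convex quadratic objectives, and runs consisting of exact local minimizers of the subproblems.*

*Proof.* Theorem 2.1(b) shows that (a) implies (b), and (b) contains (c). If (a) fails, then $\hat c_k\ge\kappa c_k^3$ for some $\kappa>0$ and infinitely many $k$. Take $f=f_0$. For these $k$, once $c_k\ge\bar c$, use the minimizers in Theorem 3.2(a). For all other $k$ use global minimizers, which exist by coercivity. Step 3 holds automatically, and the origin is an accumulation point. ∎

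**REMARK 3.1.** Along the iterates in Theorem 3.2(b), the gradient of the product constraint has norm of order $1/c_k$, while the sign constraints have unit gradients. Dividing each constraint by the norm of its gradient, and then using one parameter $c_k$, gives the product an effective parameter of order $c_k^3$. The threshold thus has the same order as this natural rescaling.

The next example shows that convergence of the whole sequence cannot be dropped from Proposition 2.3. In particular, [10, Theorem 3.2] does not extend even to the minimal rule.

**EXAMPLE 3.1.** Use (3.1), the minimal rule, $\bar\mu^k=0$ and $\varepsilon_k=0$. Take $f_0$ from Theorem 3.2 with $\kappa=1$. Let $f$ be a smooth function equal to $f_0$ near $0$, and to $\|x-\hat x\|^2-v_1-v_2$ near $\hat x=((1,1),(0,0))$.

By the implicit function theorem, for large $p_0$ the system

$$2(t-1)+mr=0,\qquad2r-1+mt=0,\qquad2tr=m/p_0$$

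has a solution $(t,r,m)$ near $(1,0,1)$, and $r>0$. The point $x(p_0)=((t,t),(r,r))$ is stationary for the subproblem, whatever the parameters of the sign constraints. The eigenvalues of the Hessian there are at least $2-m>0$, so it is a local minimizer. Its only nonzero residual is $\tau_0=-m/p_0$.

Start with all parameters large and equal, and proceed in rounds. At the start of a round, the constraints $u_1\ge0$, $u_2\ge0$ and $v_2\ge0$ have a common parameter $c$.

First take $x^{k+1}=x(p_0^k)$ repeatedly. The parameters of the sign constraints do not change. The parameter $p_0$ is increased at least every second iteration, because an unchanged $p_0$ reproduces the iterate and then (2.2) fails. Continue until an iterate with $p_0^k\ge c^3$ has been generated. Its residual is at most $2/c^3$.

Next take the minimizer constructed in Theorem 3.2(a). Since $v_1>0$ there, the parameter of $v_1\ge0$ is irrelevant. By Lemma 3.1(b), each of the other three sign constraints is violated by at least $d\eta/(2c)>2/c^3$. All three parameters are therefore multiplied by $\rho$, and a new round begins.

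All iterates are exact local minimizers. They accumulate at the origin, which is not C-stationary.

## 4. Bounds in the subproblems and inexact solutions

We now consider

$$\begin{array}{ll}\text{minimize}&f(x)\\\text{subject to}&h(x)=0,\ \langle u,v\rangle\le0,\ x=(u,v,w)\in\Omega=\mathbb R^s_+\times\mathbb R^s_+\times\mathbb R^{n-2s},\end{array}\tag{4.1}$$

with continuously differentiable $f$ and $h$. This includes the slack variable form of (1.1) used in the experiments of [10]. The definitions in Section 1 apply with $G=u$ and $H=v$. The gradients of $h$ are added to MPCC-LICQ, and enter (1.2) with unrestricted multipliers. The augmented Lagrangian is

$$L_c(x,\lambda_h,\mu_0)=f(x)+\frac1{2c}\Big(\|\lambda_h+ch(x)\|^2+\big(\max\{0,\mu_0+c\langle u,v\rangle\}\big)^2\Big).$$

The following is the usual bound-constrained form of the method [2, 6]. We write $P_\Omega$ for the projection onto $\Omega$.

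**ALGORITHM 4.1.** Fix $\bar\mu_{\max}\ge0$, $\theta\in(0,1)$, $\rho>1$, $c_0>0$, and nonnegative $\varepsilon_k\to0$. For $k=0,1,\dots$:

1. Choose $\bar\lambda_h^k$ in a fixed bounded box and $\bar\mu_0^k\in[0,\bar\mu_{\max}]$. Find $x^{k+1}\in\Omega$ with
$$\Big\|x^{k+1}-P_\Omega\Big(x^{k+1}-\frac{\partial L_{c_k}}{\partial x}(x^{k+1},\bar\lambda_h^k,\bar\mu_0^k)\Big)\Big\|_\infty\le\varepsilon_k.\tag{4.2}$$

2. Set $\lambda_h^{k+1}=\bar\lambda_h^k+c_kh(x^{k+1})$, $\mu_0^{k+1}=\bar\mu_0^k+c_k\langle u^{k+1},v^{k+1}\rangle$, and $V_{k+1}=\max\{\|h(x^{k+1})\|_\infty,\langle u^{k+1},v^{k+1}\rangle\}$.

3. Choose $c_{k+1}\ge c_k$ if $k=0$ or $V_{k+1}\le\theta V_k$, and $c_{k+1}\ge\rho c_k$ otherwise.

**THEOREM 4.1.** *If $c_k\varepsilon_k^2\to0$, then every feasible accumulation point of Algorithm 4.1 satisfying MPCC-LICQ is C-stationary.*

*Proof.* Work along a subsequence converging to the point in question, with $\bar u=0$. Omit iteration indices as before, writing $c=c_{k-1}$ and $\varepsilon=\varepsilon_{k-1}$. Let $\lambda_G$ and $\lambda_H$ be the partial gradients of $f+\langle\lambda_h,h\rangle$ in $u$ and $v$. By (4.2), the partial gradient in $w$ tends to zero, and

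$$\big|\min\{u_i,(\lambda_G)_i+\mu_0v_i\}\big|\le\varepsilon,\qquad\big|\min\{v_i,(\lambda_H)_i+\mu_0u_i\}\big|\le\varepsilon\qquad\forall\,i.\tag{4.3}$$

Put $N=1+\|(\lambda_H)_{I_+}\|$. MPCC-LICQ gives $\|(\lambda_h,\lambda_G,\lambda_H)\|\le CN$. If $N\to1$, these vectors converge to a multiplier of weak stationarity. For $i\in I_+$, (4.3) gives

$$|(\lambda_H)_i+\mu_0u_i|\le\varepsilon.\tag{4.4}$$

If $\mu_0$ has a bounded subsequence, then $N\to1$ along it, and (4.3) yields strong stationarity.

Suppose that $\mu_0\to+\infty$. By (4.4), $N=o(\mu_0)$. Hence, for $i\in I_+$, we have $(\lambda_G)_i+\mu_0v_i\to+\infty$, and so $u_i\le\varepsilon$. It follows that

$$N\le1+C\varepsilon\mu_0.\tag{4.5}$$

For each $i$, either $\min\{u_i,v_i\}\le\varepsilon$, or (4.3) gives $u_i,v_i\le CN/\mu_0$. Using (4.5), we obtain $\langle u,v\rangle\le C(\varepsilon+\mu_0^{-2})$, and thus

$$\varepsilon\mu_0\le\varepsilon\bar\mu_{\max}+Cc\varepsilon(\varepsilon+\mu_0^{-2}).$$

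If $\varepsilon\mu_0$ were bounded away from zero along a subsequence, then $\mu_0^{-2}=O(\varepsilon^2)$ there, and the right-hand side would tend to zero. Therefore $\varepsilon\mu_0\to0$. By (4.5), $N\to1$, which proves weak stationarity.

Fix $i\in I_0$, and pass to a subsequence on which the comparisons of $u_i$ and $v_i$ with $\varepsilon$ do not change. If both are at most $\varepsilon$, then (4.3) and $\varepsilon\mu_0\to0$ show that both limiting multipliers are nonnegative. If $u_i\le\varepsilon<v_i$, then $(\lambda_H)_i\to0$, and the opposite case is symmetric. If both exceed $\varepsilon$, then both limiting multipliers are nonpositive. This proves C-stationarity. ∎

To see that the assumption is sharp, take $n=2$, $s=1$, no equality constraints, and

$$f(u,v)=\frac\delta2\big((u+1)^2+(v-4)^2\big),\qquad0<\delta\le1.\tag{4.6}$$

MPCC-LICQ holds at every feasible point. The only C-stationary point is the solution $(0,4)$. No point $(0,v)$ with $0<v<4$ is weakly stationary.

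**EXAMPLE 4.1.** Prescribe any sequences with $c_{k+1}\ge\rho c_k$, $\varepsilon_k\to0$ and $\limsup c_k\varepsilon_k^2>0$. Choose $\delta$ such that $c_k\varepsilon_k^2\ge\delta$ for infinitely many $k$, and let $\bar\mu_0^k=0$. For these $k$, take $x^{k+1}=(\sqrt{\delta/c_k},2)$. The derivative of $L_{c_k}$ in $v$ vanishes there and the derivative in $u$ is positive, so (4.2) holds. For the other $k$, take global minimizers. The iterates accumulate at $(0,2)$, which is not weakly stationary.

Iterates of this kind need not be selected by hand. Gradient flow produces them.

**THEOREM 4.2.** *Apply Algorithm 4.1 to (4.6), with $0<\varepsilon_k<\delta$ and $\bar\mu_0^k=\min\{\mu_0^k,\bar\mu_{\max}\}$ for $k\ge1$. Let $x^{k+1}$ be the first point satisfying (4.2) on the gradient trajectory of the $k$th subproblem starting at $x^k$. Let $x^0=(u_0,v_0)$ lie in the nonempty open set given by*

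$$u_0>0,\qquad\sqrt{1+u_0^2}<v_0<4,\qquad c_0u_0^2v_0>\delta(4-v_0).\tag{4.7}$$

*Assume one of the following:*

(a) *$c_k\varepsilon_k^2\ge4\delta$ for all $k$.*

(b) *$\varepsilon_k\ge\max\{2\sqrt{\delta/c_0},\,u_0v_0\}\,\gamma^{k-1}$ for all $k$, where $\gamma=\max\{\theta^{1/2},\rho^{-1/4}\}<1$.*

*Then the iterates are well defined, the trajectories stay in the interior of $\Omega$ until they are stopped, and $x^k\to(0,\bar v)$ with $1\le\bar v\le v_0$. In particular, the limit is feasible and is not weakly stationary.*

*Proof.* Write $x^k=(u_k,v_k)$. In subproblem $k$, put $m=\bar\mu_0^k+c_kuv$ and $r=mu-\delta(4-v)$. The gradient flow is

$$\dot u=-\delta(1+u)-mv,\qquad\dot v=-r.$$

We show by induction that

$$u>0,\qquad\sqrt{1+u^2}<v\le v_0,\qquad r>0\tag{4.8}$$

throughout the computation. These inequalities hold initially by (4.7).

While (4.8) holds, we have $\dot u\le-\delta$, $\dot v<0$, and

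$$\frac d{dt}(v^2-u^2)=2\delta\big(v(4-v)+u(1+u)\big)>0.$$

Moreover, $r<0$ when $u=0$ and $v\le v_0$. Hence there is a first finite time, possibly zero, at which $r\le\varepsilon_k$, and (4.8) holds up to and including that time.

The second component of the residual in (4.2) is $\min\{v,r\}$. Before that time it exceeds $\varepsilon_k$, so the flow is not stopped earlier. At that time it lies in $(0,\varepsilon_k]$, and

$$c_ku^2\le mu=r+\delta(4-v)<4\delta.\tag{4.9}$$

The first component of the residual lies in $(0,u]$. The flow is therefore stopped if $u\le\varepsilon_k$.

Under (a), this inequality follows from (4.9). Under (b), it follows from (4.9) if $k=0$. For $k\ge1$, each $j=1,\dots,k-1$ satisfies either $u_{j+1}v_{j+1}\le\theta u_jv_j$ or $c_{j+1}\ge\rho c_j$. Since the products $u_jv_j$ do not increase, at least one of the estimates

$$u\le u_kv_k\le\theta^{(k-1)/2}u_0v_0,\qquad c_k\ge\rho^{(k-1)/2}c_0$$

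holds. Together with (4.9) and (b), either estimate gives $u\le\varepsilon_k$.

Neither $\bar\mu_0^k$ nor $c_k$ decreases between subproblems. Thus $r$ does not decrease when they are updated, and (4.8) holds at the start of the next subproblem. This completes the induction. Finally, $u_{k+1}\le\varepsilon_k\to0$, and $\{v_k\}$ is nonincreasing and bounded below by $1$. ∎

**REMARK 4.1.** Case (b) places no condition on the penalty updates beyond step 3. It covers the usual rule of multiplying $c_k$ by $\rho$ only when required. For instance, with $\varepsilon_k=\delta/(k+2)$ it applies to every sufficiently large $c_0$ and every point of (4.7) with $u_0$ sufficiently small. The theorem does rely on checking (4.2) continuously along the trajectory, and a discrete inner solver may step over the points at which the flow is stopped. Example 4.1 shows, however, that no analysis based on (4.2) alone can weaken the condition $c_k\varepsilon_k^2\to0$.

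## REFERENCES

[1] R. Andreani, E.G. Birgin, J.M. Martínez, and M.L. Schuverdt. Augmented Lagrangian methods under the constant positive linear dependence constraint qualification. Math. Program. 111 (2008), 5–32.

[2] R. Andreani, E.G. Birgin, J.M. Martínez, and M.L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. SIAM J. Optim. 18 (2007), 1286–1309.

[3] R. Andreani, G. Haeser, L.D. Secchin, and P.J.S. Silva. New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences. SIAM J. Optim. 29 (2019), 3201–3230.

[4] R. Andreani, J.M. Martínez, and B.F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. 20 (2010), 3533–3554.

[5] R. Andreani, L.D. Secchin, and P.J.S. Silva. Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints. SIAM J. Optim. 28 (2018), 2574–2600.

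[6] E.G. Birgin and J.M. Martínez. Practical Augmented Lagrangian Methods for Constrained Optimization. SIAM, Philadelphia, 2014.

[7] E.G. Birgin and J.M. Martínez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. Preprint arXiv:2611.08404, 2026.

[8] L. Guo and Z. Deng. A new augmented Lagrangian method for MPCCs – theoretical and numerical comparison with existing augmented Lagrangian methods. Math. Oper. Res. 47 (2022), 1229–1246.

[9] X.X. Huang, X.Q. Yang, and K.L. Teo. Partial augmented Lagrangian method and mathematical programs with complementarity constraints. J. Global Optim. 35 (2006), 235–254.

[10] A.F. Izmailov, M.V. Solodov, and E.I. Uskov. Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints. SIAM J. Optim. 22 (2012), 1579–1606.

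[11] X. Jia, C. Kanzow, P. Mehlitz, and G. Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. Math. Program. 199 (2023), 1365–1415.

[12] C. Kanzow and A. Schwartz. The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. Math. Oper. Res. 40 (2015), 253–275.

[13] M.J.D. Powell. A method for nonlinear constraints in minimization problems. In Optimization, R. Fletcher, ed., Academic Press, New York, 1969, 283–298.
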